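\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{prop}{Proposition}

\title{A Sharp Quadratic Lower Bound on the Relative Entropy\\ with Respect to a Symmetric Log-Gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For a probability measure $\mu$ on $\R^N$ with a finite nonzero second moment, let
$\Fc(\mu)=\big(\int\sum z_i\,d\mu\big)^2/\big(2\int\sum z_i^2\,d\mu\big)$.
Cerf and Gorny showed that $H(\mu|\rho)\geq\Fc(\mu)$ when $N=1$ and $\rho$ is symmetric. We prove that, if $\rho$ is a log-gas of $N$ particles with inverse temperature $\beta\geq0$ and an arbitrary even weight, then
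\[H(\mu|\rho)\geq\max\Big\{\Fc(\mu),\ \frac{24\beta}{\pi^2}\Big(\Fc(\mu)-\frac32\Big)_+^2\Big\}.\]
For every $\beta>0$, we construct examples showing that, among bounds valid for all $N$ and all even weights, this one is optimal up to a term of order $(1+\beta)(1+\Fc)$. In particular the constant $24/\pi^2$ cannot be increased. For the free relative entropy with respect to an even confining potential on $\R$, no linear bound holds uniformly in the potential. We prove the lower bound $48\Fc^2/\pi^2$ and find all the cases of equality.
\end{abstract}

\section{Introduction}

The relative entropy $H(\mu|\rho)$ of two probability measures on $\R^N$ equals $\int\ln(d\mu/d\rho)\,d\mu$ when $\mu\ll\rho$, and is infinite in the other cases. We write
\[S(z)=\sum_{i=1}^Nz_i,\qquad T(z)=\sum_{i=1}^Nz_i^2,\qquad
\Fc(\mu)=\frac{\big(\int S\,d\mu\big)^2}{2\int T\,d\mu}.\]
Whenever $\Fc(\mu)$ appears, we assume that $0<\int T\,d\mu<+\infty$.

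Cerf and Gorny \cite{CG} proved that $H(\mu|\rho)\geq\Fc(\mu)$ for $N=1$ and $\rho$ symmetric. Their argument also applies to $N$ independent symmetric coordinates. In that setting no better bound holds uniformly in $N$. Indeed, if $\rho$ is uniform on $\{-1,1\}^N$ and $\mu$ is the law of independent signs with mean $\sqrt{2r/N}$, then $\Fc(\mu)=r$ and $H(\mu|\rho)\to r$ as $N\to\infty$. We show that a logarithmic repulsion between the coordinates, however weak, makes the bound quadratic for large $\Fc$, and we find the exact constant.

A \emph{symmetric log-gas} with parameter $\beta\geq0$ is a probability measure
\[d\rho(z)=\frac1Z\prod_{1\leq i<j\leq N}|z_i-z_j|^\beta\,dw(z),\]
where the weight $w$ is a $\sigma$-finite measure on $\R^N$ which is invariant under the change of sign of each coordinate. The main example is $dw=\prod e^{-V(z_i)}dz_i$ with $V$ even, the $\beta$-ensemble with potential $V$. We set
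\[\Psi_\beta(r)=\max\Big\{r,\ \frac{24\beta}{\pi^2}\Big(r-\frac32\Big)_+^2\Big\}.\]

\begin{theo}\label{th:main}
Let $N\geq1$ and let $\rho$ be a symmetric log-gas on $\R^N$ with parameter $\beta\geq0$. Every probability measure $\mu$ with $0<\int T\,d\mu<+\infty$ satisfies
\[H(\mu|\rho)\geq\Psi_\beta\big(\Fc(\mu)\big).\]
Moreover $\rho\big(T>0,\ S\geq x\sqrt T\big)\leq\exp\big(-\Psi_\beta(x^2/2)\big)$ for all $x>0$.
\end{theo}

The case $N=1$ is the inequality of Cerf and Gorny. As in their result, the bound is the same for all weights, and no integrability is required of $\rho$. It is also the same for all $N$. For instance, let $M$ be a real symmetric ($\beta=1$) or Hermitian ($\beta=2$) random matrix of any size, with density proportional to $\exp(-\operatorname{Tr}V(M))$ for some even $V$. Then
\[\forall x\geq\sqrt3\qquad
P\Big(\operatorname{Tr}M\geq x\sqrt{\operatorname{Tr}M^2}\Big)\leq\exp\Big(-\frac{6\beta}{\pi^2}(x^2-3)^2\Big).\]
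The next theorem shows that the improvement stops here.

\begin{theo}\label{th:sharp}
Let $\beta>0$ and $r>0$, and put $B=\frac{24\beta}{\pi^2}(r+1)^2+4r+5$. There exist an integer $N$, a $\beta$-ensemble $\rho$ on $\R^N$ with a smooth even potential, and a probability measure $\mu$ such that
\[\Fc(\mu)\geq r,\qquad H(\mu|\rho)\leq B,\qquad \rho\big(S\geq\sqrt{2rT}\big)\geq e^{-B}.\]
\end{theo}

Thus, for $r\geq1$, the infimum of $H(\mu|\rho)$ over all $N$, all symmetric log-gases with parameter $\beta>0$ and all $\mu$ with $\Fc(\mu)\geq r$ equals
\[\frac{24\beta}{\pi^2}\,r^2+O\big((1+\beta)r\big),\]
with a universal implied constant. We do not determine the best bound for a fixed $N$. The Gaussian ensembles come close to the optimal constant but miss it. For them $S^2/(NT)$ has a beta distribution, and its large deviations give $\min_{0<v<1}(-v^{-2}\ln(1-v))\approx2.455$, whereas $24/\pi^2\approx2.432$.

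Our last result concerns the large deviation rate function of these ensembles \cite{BG}. Let $V:\R\to\R$ be continuous and even, with $V(x)-2\ln|x|\to+\infty$ at infinity. The functional
\[J_V(\mu)=\int V\,d\mu-\iint\ln|x-y|\,d\mu(x)\,d\mu(y)\]
has a unique minimizer $\mu_V$ among probability measures on $\R$. This minimizer is symmetric and compactly supported \cite{ST}. The free relative entropy is $\Sigma_V(\mu)=J_V(\mu)-J_V(\mu_V)$. We define a probability measure $\mu_*$ by
\[d\mu_*(x)=2x\arccosh(1/x)\,\one_{0<x<1}\,dx.\]

\begin{theo}\label{th:free}
For $V$ as above and any probability measure $\mu$ on $\R$ with a finite nonzero second moment,
\[\Sigma_V(\mu)\geq\frac{48}{\pi^2}\,\Fc(\mu)^2.\]
Equality holds if and only if either $\mu=\mu_V$, or $\mu$ is the image of $\mu_*$ under a map $x\mapsto cx$, $c\neq0$, and $\mu_V$ is the symmetrization of $\mu$. For $0<r\leq\pi^2/24$, the infimum of $\Sigma_V(\mu)$ over all pairs $(V,\mu)$ with $\Fc(\mu)=r$ is exactly $48r^2/\pi^2$.
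\end{theo}

In particular the free version of the Cerf--Gorny inequality, $\Sigma_V\geq c\,\Fc$ for all even $V$, is false for every $c>0$. On the remaining range $\pi^2/24<r\leq1/2$ we do not compute the infimum.

The closest earlier results that we know are the following. For independent symmetric variables, the tail bound $e^{-x^2/2}$ goes back to Efron \cite{Ef}, and Fan \cite{Fan} gives a refinement for fixed $N$. Concentration inequalities for log-gases are proved in \cite{MM,CHM} with constants depending on the potential, and in \cite{BD} for $\beta=2$ and general weights. They concern linear statistics or distances to equilibrium, with no self-normalization. The absolute values of the particles for an even weight are studied in \cite{BF}. Ledoux and Popescu \cite{LP} and Popescu \cite{Po} bound $\Sigma_V$ from below by squared distances to $\mu_V$, with constants independent of $V$. The duality step in our proof of theorem~\ref{th:free} is of the same kind, and the new point there is the optimal test function.

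We prove the three theorems in sections 2, 3 and 4. We start from the test functions of \cite{CG}. Once the absolute values of the particles are fixed, their signs form a long-range antiferromagnet. A doubling argument compares its Laplace transform with a zero-temperature problem, with no loss depending on $N$. We then solve this problem up to a bounded error.

\section{Proof of theorem \ref{th:main}}

We shall use the variational inequality, valid for every $\mu$-integrable $\Phi$,
\begin{equation}\label{DV}
H(\mu|\rho)\geq\int\Phi\,d\mu-\ln\int e^\Phi\,d\rho,
\end{equation}
with $\Phi$ a multiple of $sS-s^2T/2$. For $a\in[0,+\infty[^N$, let $E_a$ be the expectation when $z_i=\eps_ia_i$ and $\eps\in\{-1,1\}^N$ is drawn with probability proportional to $\prod_{i<j}|\eps_ia_i-\eps_ja_j|^\beta$. It is defined when these weights do not all vanish. By the invariance of $w$, it is the conditional expectation under $\rho$ given $(|z_1|,\dots,|z_N|)=a$.

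\begin{prop}
Whenever $E_a$ is defined, we have, for all $s\in\R$,
\begin{equation}\label{P1}
E_a\exp\big(sS-s^2T/2\big)\leq1.
\end{equation}
If $\beta>0$, we have also, for all $s\in\R$ and $t\geq0$,
\begin{equation}\label{P2}
\ln E_a\exp\Big(t\big(sS-s^2T/2\big)\Big)\leq\frac{3t}2+\frac{\pi^2t^2}{96\beta}.
\end{equation}
\end{prop}

The left-hand sides are symmetric in $a_1,\dots,a_N$ and continuous on the relatively open set where $E_a$ is defined. We may therefore assume that
\[0<a_1<\dots<a_N.\]

\subsection*{The energy of the signs}

For $d\in\{-1,0,1\}^N$, we put
\[U(d)=\frac12\sum_{i<j}d_id_j\ln\frac{a_j+a_i}{a_j-a_i},\qquad
S_d=\sum_id_ia_i,\qquad T_d=\sum_id_i^2a_i^2.\]
The law of $\eps$ is proportional to $e^{-\beta U(\eps)}$. We define the excess energy of $d$ by
\[X(d)=U(d)-\min\big\{U(d'):\ d'\in\{-1,0,1\}^N\text{ has the same support as }d\big\}.\]
Let $\chi_i$ be the indicator function of $[-a_i,a_i]$, and let
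\[D(x)=\sum_id_i\chi_i(x),\qquad n(x,y)=\sum_id_i^2\big(\chi_i(x)-\chi_i(y)\big)^2.\]
For an integer $k$, we set $q(k)=k^2-\one_{k\text{ odd}}$, which is nonnegative. The next lemma contains the classical fact that alternating signs minimize a convex repulsion \cite{Hu}.

\begin{lem}\label{lem:energy}
For every $d\in\{-1,0,1\}^N$,
\begin{align}
U(d)&=\frac1{16}\iint\frac{(D(x)-D(y))^2-n(x,y)}{(x-y)^2}\,dx\,dy,\label{U}\\
X(d)&=\frac1{16}\iint\frac{q\big(D(x)-D(y)\big)}{(x-y)^2}\,dx\,dy.\label{X}
\end{align}
\end{lem}

\begin{proof}
Let $i<j$. The product $(\chi_i(x)-\chi_i(y))(\chi_j(x)-\chi_j(y))$ equals $1$ if one of the points $x,y$ is in $[-a_i,a_i]$ and the other is outside $[-a_j,a_j]$. It vanishes otherwise. Its integral against $(x-y)^{-2}$ is thus $4\ln\frac{a_j+a_i}{a_j-a_i}$. Expanding the square gives \eqref{U}.

The integers $D(x)-D(y)$ and $n(x,y)$ have the same parity. If $d'$ has the support of $d$ and its nonzero entries alternate, then the corresponding function $D'$ satisfies $(D'(x)-D'(y))^2=\one_{n(x,y)\text{ odd}}$. Hence $U(d)-U(d')$ is the right-hand side of \eqref{X}. This quantity is nonnegative for every $d$ with the given support, so $d'$ is a minimizer.
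\end{proof}

\begin{proof}[Proof of \eqref{P1}]
Set $a_0=0$ and $a_{N+1}=+\infty$, and fix $j\in\{1,\dots,N-1\}$. We encode $\eps$ by the path $(h_0,\dots,h_N)$ with $h_j=0$ and $h_k-h_{k-1}=\eps_k$. These paths form a finite distributive lattice for the pointwise order.

If $a_k<|x|\leq a_{k+1}$ and $a_l<|y|\leq a_{l+1}$, the numerator in \eqref{U} is $(h_k-h_l)^2-|k-l|$, which vanishes for $|k-l|\leq1$. Therefore
\[U(\eps)=\text{constant}+\sum_{l\geq k+2}c_{kl}\,(h_k-h_l)^2,\qquad 0<c_{kl}<+\infty.\]
Each term is submodular in $h$, so the law $P$ of $h$ satisfies $P(h\vee h')P(h\wedge h')\geq P(h)P(h')$. By the FKG inequality \cite{FKG}, an increasing function and a decreasing function of $h$ have a nonpositive covariance. Now $\eps_{j+1}=h_{j+1}$ is increasing, while
\[\sum_{i\leq j}a_i\eps_i=-\sum_{k=0}^{j-1}(a_{k+1}-a_k)\,h_k\]
is decreasing. Since $\eps$ and $-\eps$ have the same law, we get, for $s\geq0$,
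\[E_a\exp\Big(s\sum_{i\leq j+1}a_i\eps_i\Big)\leq\cosh(sa_{j+1})\,E_a\exp\Big(s\sum_{i\leq j}a_i\eps_i\Big).\]
By induction $E_ae^{sS}\leq\prod_i\cosh(sa_i)\leq e^{s^2T/2}$. The case $s<0$ follows by symmetry.
\end{proof}

\subsection*{Reduction to zero temperature}

The following proof iterates a change to sum and difference variables for two independent copies. This device is familiar for Gaussian measures on lattices, see \cite{RS}.

\begin{lem}\label{lem:doubling}
For $\beta>0$ and $v\in\R$,
\[\ln E_ae^{vS}\leq\max_{d\in\{-1,0,1\}^N}\big(vS_d-\beta X(d)\big).\]
\end{lem}

\begin{proof}
For $I\subset\{1,\dots,N\}$ and $b>0$, let $Z_I(b,v)$ be the sum of $\exp(vS_d-bU(d))$ over the vectors $d$ with support $I$. It is even in $v$. We put
\[L(b,v)=\max_I\ \ln\frac{Z_I(b,v)}{Z_I(b,0)}.\]
To a pair $(d',d'')$ of vectors with support $I$ we associate $m=(d'+d'')/2$ and $d=(d'-d'')/2$. This is a bijection onto the pairs $(m,d)$ of elements of $\{-1,0,1\}^N$ whose supports partition $I$. As $U$ is a quadratic form, $U(d')+U(d'')=2U(m)+2U(d)$. Moreover $S_{d'}-S_{d''}=2S_d$. Consequently
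\[Z_I(b,v)^2=Z_I(b,v)Z_I(b,-v)=\sum_{J\subset I}Z_{I\setminus J}(2b,0)\,Z_J(2b,2v).\]
Comparing term by term with the same identity for $v=0$, we obtain $2L(b,v)\leq L(2b,2v)$.

On the other hand, bounding $Z_I(b,0)$ from below by its largest term gives
\[L(b,v)\leq N\ln2+\max_d\big(vS_d-bX(d)\big).\]
Thus, for every $k\geq1$,
\[\ln E_ae^{vS}\leq L(\beta,v)\leq2^{-k}L(2^k\beta,2^kv)\leq2^{-k}N\ln2+\max_d\big(vS_d-\beta X(d)\big),\]
and we let $k$ go to infinity.
\end{proof}

\subsection*{The optimal profile}

The constant in our theorems comes from the function
\[\varphi(x)=\int_0^1\sqrt{(t^2-x^2)_+}\,dt.\]
Superposing explicit solutions over a family of intervals is a standard method for equilibrium problems \cite{BR}. The function $\varphi$ is even and continuous. It decreases strictly from $1/2$ to $0$ on $[0,1]$ and vanishes beyond. Direct computations give
\begin{equation}\label{phi}
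-\varphi'(x)=x\arccosh\frac1{|x|}\quad(0<|x|<1),\qquad\int\varphi=\frac\pi6,\qquad\int|x|\varphi=\frac16.
\end{equation}
The Hilbert transform of $\sqrt{(t^2-x^2)_+}$ is $x-\sgn(x)\sqrt{(x^2-t^2)_+}$. Hence that of $\varphi$ is
\begin{equation}\label{u}
u(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\varphi(y)}{x-y}\,dy=x-\sgn(x)\int_0^1\sqrt{(x^2-t^2)_+}\,dt.
\end{equation}
Its derivative $g=u'$ is
\[g(x)=1-\frac\pi2|x|+\kappa(x),\qquad\text{where}\quad\kappa(x)=|x|\arccos\Big(\frac1{|x|}\Big)\one_{|x|>1}.\]
We have $\kappa\geq0$ everywhere, and $\kappa(x)\geq1$ for $|x|\geq\sqrt2$.

With the convention $\hat f(\xi)=\int e^{-i\xi x}f(x)\,dx$, we have $\hat g=|\xi|\hat\varphi$. Since $|\varphi'|\leq1$ and $\int|\varphi'|=1$, Plancherel's formula and \eqref{phi} yield
\begin{equation}\label{g}
\int g^2=\int\varphi'^2\leq1,\qquad\int g\varphi=\frac\pi{12},\qquad
\int\frac{|\hat g|^2}{|\xi|}\,d\xi=\int|\xi||\hat\varphi|^2\,d\xi=\frac{\pi^2}6.
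\end{equation}
Plancherel's formula also gives, for $f\in L^2(\R)$ and $\eta>0$,
\begin{equation}\label{Pl}
\iint\frac{(f(x)-f(y))^2}{(x-y)^2+\eta^2}\,dx\,dy=\int\frac{1-e^{-\eta|\xi|}}\eta\,|\hat f(\xi)|^2\,d\xi.
\end{equation}
For $\eta=0$ the same identity holds with the multiplier $|\xi|$.

\begin{lem}\label{lem:key}
For every nonzero $d\in\{-1,0,1\}^N$,
\[\frac{S_d^2}{2T_d}\leq\frac32+\pi\sqrt{\frac{X(d)}{24}}.\]
\end{lem}

\begin{proof}
We may suppose that $S_d\neq0$. Neither side changes when all the $a_i$ are multiplied by the same positive number, so we may also suppose that $|S_d|=\pi T_d/2$. Let $f=|D|$ and $p=\int\kappa f$. Since $2|S_d|\leq\int f$ and $T_d\geq\int|x|f$, we have
\begin{equation}\label{step1}
\frac{S_d^2}{2T_d}=\frac\pi4\Big(2|S_d|-\frac\pi2T_d\Big)\leq\frac\pi4\Big(\int gf-p\Big).
\end{equation}
Let $\ell$ be the Lebesgue measure of $\{f\neq0\}$. On this set $f\geq1$, whence $\ell\leq2\sqrt2+p\leq3+p$. Next,
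\[(f(x)-f(y))^2\leq q\big(D(x)-D(y)\big)+\one_{f(x)\neq0}+\one_{f(y)\neq0}.\]
By \eqref{X}, both sides of \eqref{Pl} are therefore at most $16X(d)+2\pi\ell/\eta$.

We apply the Cauchy--Schwarz inequality to the Fourier transforms. Using \eqref{g} and the bound $\eta/(1-e^{-\eta|\xi|})\leq1/|\xi|+\eta$, we get
\begin{align*}
\Big(\int gf\Big)^2&\leq\Big(16X(d)+\frac{2\pi\ell}\eta\Big)\frac1{4\pi^2}\int\Big(\frac1{|\xi|}+\eta\Big)|\hat g|^2\,d\xi\\
&\leq\Big(16X(d)+\frac{2\pi\ell}\eta\Big)\Big(\frac1{24}+\frac\eta{2\pi}\Big).
\end{align*}
The infimum of the last expression over $\eta>0$ is $\big(\sqrt{2X(d)/3}+\sqrt\ell\,\big)^2$. Thus
\[\int gf-p\leq\sqrt{2X(d)/3}+\sqrt{3+p}-p\leq\sqrt{2X(d)/3}+\sqrt3.\]
We conclude with \eqref{step1}, because $\pi\sqrt3/4<3/2$.
\end{proof}

\begin{proof}[Proof of \eqref{P2}]
Under $E_a$, the variable $T$ is the constant $\sum a_i^2$, which is at least $T_d$. We apply lemma~\ref{lem:doubling} with $v=ts$, then lemma~\ref{lem:key} together with $sS_d-s^2T_d/2\leq S_d^2/(2T_d)$. The vector $d=0$ contributes $0$. We obtain
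\begin{align*}
\ln E_a\exp\Big(t\big(sS-s^2T/2\big)\Big)&\leq\max_d\Big(t\big(sS_d-s^2T_d/2\big)-\beta X(d)\Big)\\
&\leq\frac{3t}2+\sup_{X\geq0}\Big(\pi t\sqrt{X/24}-\beta X\Big)=\frac{3t}2+\frac{\pi^2t^2}{96\beta}.\qedhere
\end{align*}
\end{proof}

\subsection*{End of the proof}

Averaging over $a$ shows that \eqref{P1} and \eqref{P2} hold with $\rho$ in place of $E_a$. For $s=\int S\,d\mu/\int T\,d\mu$, the integral of $sS-s^2T/2$ against $\mu$ is $\Fc(\mu)$. So \eqref{DV} gives $H(\mu|\rho)\geq\Fc(\mu)$ and, when $\beta>0$,
\[H(\mu|\rho)\geq\sup_{t\geq0}\Big(t\Fc(\mu)-\frac{3t}2-\frac{\pi^2t^2}{96\beta}\Big)=\frac{24\beta}{\pi^2}\Big(\Fc(\mu)-\frac32\Big)_+^2.\]
For the tail bound, we fix $a\neq0$ and choose $s=x/\sqrt T$. The event $S\geq x\sqrt T$ is then the event $sS-s^2T/2\geq x^2/2$. By Markov's inequality and the same optimization, its conditional probability is at most $\exp(-\Psi_\beta(x^2/2))$. Averaging over $a$ completes the proof.\qed

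\section{Proof of theorem \ref{th:sharp}}

We obtain the positions $a_i$ by rounding a multiple of $\varphi$ at random. We then choose a weight on the points $\pm a_i$ under which all particles sit on the positive side with the required probability.

\subsection*{Choice of the positions}

Let $\lambda=48(r+1)/\pi^2$ and, for $0<\theta<1$, let $f_\theta=\lfloor\lambda\varphi+\theta\rfloor$. Except for at most one value of $\theta$, this function is of the form $\chi_1+\dots+\chi_N$, with $0<a_1<\dots<a_N<1$ and $1\leq N\leq\lambda/2+1$. It is thus the function $D$ associated with $\mathbf e=(1,\dots,1)$.

Take $\theta$ uniform on $]0,1[$, fix $x,y$, and put $v=\lambda(\varphi(x)-\varphi(y))$. The integer $k=f_\theta(x)-f_\theta(y)$ has mean $v$ and takes its values in $\{\lfloor v\rfloor,\lfloor v\rfloor+1\}$. If $p$ is the probability that $k$ is odd, then the variance of $k$ is $p(1-p)\leq p$. The mean of $q(k)$ is therefore at most $v^2$. By \eqref{X}, \eqref{g} and \eqref{Pl} with $\eta=0$, we can fix a non-exceptional $\theta$ such that
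\begin{equation}\label{Xe}
X(\mathbf e)\leq\frac{\lambda^2}{16}\cdot\frac{\pi^2}6=\frac{24}{\pi^2}(r+1)^2.
\end{equation}
The function $f_\theta-\lambda\varphi$ is bounded by $1$ and vanishes outside $[-1,1]$. Moreover $\int_{-1}^1|1-\pi|x|/2|\,dx<1$. Hence
\begin{equation}\label{Fe}
\frac{S_{\mathbf e}^2}{2T_{\mathbf e}}\geq\frac\pi4\Big(2S_{\mathbf e}-\frac\pi2T_{\mathbf e}\Big)
=\frac\pi4\int\Big(1-\frac\pi2|x|\Big)f_\theta\geq\frac\pi4\Big(\frac{\lambda\pi}{12}-1\Big)>r.
\end{equation}

\subsection*{Choice of the weight}

Let $Y=\{\pm a_1,\dots,\pm a_N\}$. We give to each $y\in Y$ the mass
\[w_0(\{y\})=\prod_{y'\in Y\setminus\{y\}}|y-y'|^{-\beta/2}.\]
The measure $w_0$ is even. Let $\rho_0$ be the log-gas with weight $w_0^{\otimes N}$. Its particles occupy $N$ distinct points of $Y$. We put $\tau_y=1$ if $y$ is occupied and $\tau_y=-1$ otherwise, so that $\sum\tau_y=0$. With this choice of $w_0$, the probability of such a configuration $\tau$ is proportional to $e^{-\beta K(\tau)}$, where
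\[K(\tau)=-\frac14\sum_{y<y'}\tau_y\tau_{y'}\ln|y-y'|.\]

We claim that $K$ is minimal at an alternating configuration $\tau^*$. For $0<v<R$ and $\ell>0$, we have
\begin{gather*}
\int_0^R\frac{(\ell-v)_+}{\ell^2}\,d\ell=-\ln v+\ln R-1+\frac vR,\\
2\sum_{y<y'}\tau_y\tau_{y'}\big(\ell-|y-y'|\big)_+=\int_\R\Big(\sum_{y\in Y\cap[x,x+\ell]}\tau_y\Big)^2dx-2N\ell.
\end{gather*}
By parity, $\tau^*$ minimizes the last square for every $x$ and $\ell$. Also $\sum_{y<y'}\tau_y\tau_{y'}=-N$ does not depend on $\tau$. We integrate the second identity against $d\ell/\ell^2$ on $]0,R[$ and let $R\to\infty$. This gives $K(\tau)\geq K(\tau^*)$.

If $\tau_{\pm a_i}=\pm\eps_i$ for all $i$, then $K(\tau)=U(\eps)+\text{constant}$. The configuration $\tau^*$ is of this form, with $\eps$ alternating. There are at most $4^N$ configurations. Therefore the event $A$ that the occupied points are $a_1,\dots,a_N$ satisfies
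\[\rho_0(A)\geq4^{-N}e^{-\beta X(\mathbf e)}>e^{-B}.\]
Here we have used \eqref{Xe} and $N\ln4\leq(\lambda/2+1)\ln4<4r+5$.

It remains to smooth the weight. By \eqref{Fe}, the finite set $A\subset\R^N$ has a bounded open neighbourhood $O$ such that $\inf_OS>\sqrt{2r\sup_OT}$. The convolution of $w_0$ with a centred Gaussian law of variance $\delta$ has a density $e^{-V}$, with $V$ smooth and even. By dominated convergence, the corresponding $\beta$-ensemble $\rho$ converges weakly to $\rho_0$ as $\delta\to0$. So $\rho(O)>e^{-B}$ for $\delta$ small enough, which gives the lower bound on the tail. Finally, the measure $\mu=\rho(\,\cdot\,|O)$ satisfies $\Fc(\mu)\geq r$ and $H(\mu|\rho)=-\ln\rho(O)\leq B$.\qed

\section{Proof of theorem \ref{th:free}}

Consider the vector space spanned by the probability measures with a finite second moment and a finite logarithmic energy. On this space,
\[\Ec(\nu,\nu')=-\iint\ln|x-y|\,d\nu(x)\,d\nu'(y)\]
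is a symmetric bilinear form, and it is positive definite on the measures of total mass zero. This classical fact follows from the formula $-\ln|x|=\int_0^\infty(e^{-tx^2}-e^{-t})\,dt/(2t)$; see \cite[section 2.6]{AGZ}.

If $\Fc(\mu)=0$, the inequality is clear, and equality means that $\mu=\mu_V$. We now suppose that $\Fc(\mu)>0$ and $J_V(\mu)<+\infty$. We write $\mu=\bar\mu+\nu$, where $\bar\mu$ is the symmetrization of $\mu$ and $\nu$ is odd. Since $V$ is even, $J_V(\bar\mu+\nu)=J_V(\bar\mu-\nu)$. The parallelogram identity then gives
\begin{equation}\label{par}
\Sigma_V(\mu)=\Sigma_V(\bar\mu)+\Ec(\nu,\nu)\geq\Ec(\nu,\nu).
\end{equation}
The quantities $\Fc(\mu)$ and $\Ec(\nu,\nu)$ are invariant under the maps $x\mapsto cx$, $c\neq0$. To compare them, we may thus assume that $\int x\,d\mu=\frac\pi2\int x^2\,d\mu$.

By \eqref{phi}, the odd part of $\mu_*$ is $\nu_*=-\varphi'(x)\,dx$. An integration by parts shows that its potential $-\int\ln|x-y|\,d\nu_*(y)$ equals $\pi u(x)$. In particular $\Ec(\nu_*,\nu_*)=\pi\int g\varphi=\pi^2/12$. Formula \eqref{u} shows that $u$ is odd and that
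\[\forall x\in\R\qquad u(x)\geq x-\frac\pi4x^2,\]
with equality exactly on $[0,1]$. Consequently
\[\Ec(\nu,\nu_*)=\pi\int u\,d\mu\geq\pi\int\Big(x-\frac\pi4x^2\Big)d\mu=2\Fc(\mu).\]
By the Cauchy--Schwarz inequality, $4\Fc(\mu)^2\leq\frac{\pi^2}{12}\Ec(\nu,\nu)$. Together with \eqref{par}, this proves the bound.

If equality holds, then $\bar\mu=\mu_V$, the rescaled measure $\mu$ is carried by $[0,1]$, and $\nu$ is a multiple of $\nu_*$. A measure of finite energy has no atom, so the rescaled $\mu$ is twice the restriction of $\nu$ to $]0,1]$. It is therefore $\mu_*$. Conversely, \eqref{phi} shows that the first two moments of $\mu_*$ are $\pi/6$ and $1/3$. Hence $\Fc(\mu_*)=\pi^2/24$ and $\Ec(\nu_*,\nu_*)=48\Fc(\mu_*)^2/\pi^2$, and by \eqref{par} equality holds in the stated cases.

We turn to the last assertion. For $0<p\leq1$ and $0<\delta<1$, let $\mu$ be the mixture of $\mu_*$ and of the uniform law on $[-\delta,\delta]$, with weights $p$ and $1-p$. Its symmetrization $\bar\mu$ has a bounded density and is carried by $[-1,1]$. The potential
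\[V(x)=2\int\ln|x-y|\,d\bar\mu(y)+(|x|-1)_+^2\]
satisfies our hypotheses. For any $\mu'$ with a finite second moment and a finite energy,
\[J_V(\mu')-J_V(\bar\mu)=\Ec(\mu'-\bar\mu,\mu'-\bar\mu)+\int(|x|-1)_+^2\,d\mu'\geq0,\]
so that $\mu_V=\bar\mu$. The odd part of $\mu$ is $p\nu_*$. Therefore
\[\Sigma_V(\mu)=\frac{\pi^2p^2}{12},\qquad\Fc(\mu)=\frac{\pi^2}{24}\cdot\frac{p^2}{p+(1-p)\delta^2}.\]
Given $0<r\leq\pi^2/24$, we choose $p=p(\delta)$ so that $\Fc(\mu)=r$. As $\delta\to0$, we have $p\to24r/\pi^2$, and $\Sigma_V(\mu)$ tends to $48r^2/\pi^2$.\qed

\end{document}
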